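\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Var}{Var}

\title{One change of measure gives the shared-information threshold\\ in multi-view planted matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Wang and Hu that $K$ shuffled Gaussian views of $n$ objects can be matched up to $o(n)$ errors when their shared information exceeds $(1+\epsilon)\log n$, and cannot when it is below $(1-\epsilon)\log n$. We prove the full statement: every fixed $K$, arbitrary dimensions and covariance, the same decoder, and a converse valid at every $n$, whose remainder drops from $2/\log n$ to $1/\log n$. The converse becomes one application of Jensen's inequality, with no side information, conditional entropy or count of Hamming spheres. The Gaussian estimate behind the decoder reduces to $s^2\le-\log(1-s^2)$. Applied to a posterior sample, the same change of measure decides which pairs of views remain matchable below the threshold, without the tree of partitions and the auxiliary data of the original argument. We also replace the two-case analysis of exact recovery under weak correlations by one use of H\"older's inequality.
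\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $K$ sources each hold one record for every member of a population of size $n$, and that none of them says which record belongs to whom. The table held by a source is a \emph{view}. Records of the same object are dependent, and this dependence is the only evidence for linking the tables. We consider independent objects whose $K$ records have a known Gaussian law, and look for a short explanation of when the linking is possible.

With two views, let $I$ be the mutual information between the two records of an object. Almost all rows can be matched once $I$ exceeds $\log n$ by a constant factor, and all rows once it exceeds $2\log n$~\citep{dai2019,dai2023}. In the isotropic model, \citet{wwxy2022} used rate distortion to rule out almost exact recovery below $\log n$. \citet{wee2026} then showed, by a conditional second moment, that in high dimension not even a positive fraction of the rows can be matched there.

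Further views help. \citet{even2025} located the thresholds for several isotropic views up to constants, and \citet{wee2026} asked for the sharp value. \citet{wanghu2026} found it for every Gaussian law. If $D_\cP$ measures, in relative entropy, how far the blocks of a partition $\cP$ of the views are from independence, the transition occurs where the \emph{shared information} $J=\min_\cP D_\cP/(|\cP|-1)$ crosses $\log n$.

\paragraph{Results.} The three theorems below are due to \citet{wanghu2026} and carry the same numbers there. Apart from one constant, our contribution is the proofs.
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{The main threshold needs no entropy counting.} We prove the sharp threshold in full, with a slightly stronger finite-sample converse (Theorem~\ref{thm:main}).
\item \textbf{The same inequality identifies the matchable pairs.} It shows that a posterior sample cuts a typical object along a partition that nearly maximizes $(|\cP|-1)\log n-D_\cP$. The pairwise threshold and its all-or-nothing consequence follow (Theorem~\ref{thm:pairwise}).
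\item \textbf{Exact recovery needs no case analysis.} Under weak correlations, one bound covers wrong alignments of every size (Theorem~\ref{thm:exact}).
\end{enumerate}

\paragraph{Techniques.} The original converse in Theorem~\ref{thm:main} reveals the correspondences inside the blocks, bounds a conditional mutual information, counts permutations at each distance from the estimate, turns that count into an entropy bound, and finishes with data processing and Stirling's formula. We instead bound the mean of $n^F$, where $F$ counts correct guesses, in the model with independent blocks, and apply Jensen's inequality. For achievability, the decoder, the union bound and the count of errors are those of Wang and Hu. What changes is the variance estimate: bounding it one pair of blocks at a time removes their bound on the largest eigenvalue and their second-derivative comparison.

The saving is largest in Theorem~\ref{thm:pairwise}. Its original converse converts maps to permutations, builds a tree of weakest partitions, adds artificial shared data at each node, decodes the enlarged model recursively, and plays two estimates of a divergence against each other. We use none of these steps. The estimates already proved for Theorem~\ref{thm:main} suffice, with one new choice of test function.

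\paragraph{Proofs.} The body of the paper gives the statements and ideas, and the appendices give complete proofs. Appendix~\ref{app:main} contains the whole proof of the main theorem. No result of \citet{wanghu2026} is assumed.

\paragraph{Related work.} \emph{Change of measure.} The Jensen step is the easy half of the variational formula of \citet{dv1983}. Its use in place of Fano's inequality is standard; see \citet{zhang2006} and \citet[Theorem~5.1]{majumdar2023}. Wang and Hu also apply that formula, to their artificial data. The variance identity in Lemma~\ref{lem:var}, which we rederive, is Eq.~(10) of \citet{marrelec2019}.

\emph{Posterior samples.} Exchanging the truth with a posterior sample is the Nishimori identity. Combining it with a first moment and a change of measure is close to the planting trick~\citep{aco2008,mossel2022}, which \citet{villani2026} apply to planted matchings in hypergraphs. \citet{ding2021} also prove matching converses through the posterior, and \citet{nwz2021} derive ``nothing'' from ``all'' for noiseless channels.

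\emph{Exact recovery.} Raising a union bound to a power is the device of \citet{gallager1965}. We apply it to the error patterns and the joint moment bound of Wang and Hu. It replaces their separate treatment of atypical true scores, for which they cite \citet{dai2023}.

\emph{Shared information.} The quantity $J$ is studied by \citet{chan2015}. Maximizing $(|\cP|-1)\lambda-D_\cP$ over partitions underlies info-clustering at level $\lambda$~\citep{chan2016}. A later paper of \citet{wanghu2026b} attains the same thresholds without knowing the law, by testing batches of tuples, under a restriction on the dimension.

\section{Model and notation}\label{sec:model}

The number $K\ge2$ of views is fixed, and everything else may vary as $n\to\infty$. Logarithms are natural. Let $P$ be a known centered Gaussian law on $\R^{d_1}\times\dots\times\R^{d_K}$, whose covariance $\Sigma$ may be singular. Draw $X_i=(X_i^1,\dots,X_i^K)$, $i\in[n]$, independently from $P$. An \emph{alignment} is a list $\tau=(\tau_1,\dots,\tau_K)$ of permutations of $[n]$ with $\tau_1=\id$, and view $1$ is called the anchor. The true alignment $\Pi=(\pi_1,\dots,\pi_K)$ is uniform and independent of $X$. The data $Y$ consist of the rows $Y^a_{\pi_a(i)}=X_i^a$.

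Write $P_B$ for the marginal law of $X^B=(X^a)_{a\in B}$. For a partition $\cP$ of $[K]$ put
\[
Q_\cP=\bigotimes_{B\in\cP}P_B,\qquad D_\cP=D(P\,\|\,Q_\cP),\qquad J=\min_{|\cP|\ge2}\frac{D_\cP}{|\cP|-1}.
\]
Let $J_B$ be the same minimum for the law $P_B$. We count the one-block partition, which has $D_\cP=0$, among the partitions, and write $\beta_K$ for their number.

Let $L_\cP=\log(dP/dQ_\cP)$, with value $-\infty$ off the support of $P$. If that support is a proper subspace of the support of $Q_\cP$, then $D_\cP=\infty$ and we set $L_\cP=+\infty$ on it. Otherwise $D_\cP=\E_PL_\cP$ is finite. In both cases $Q_\cP(L_\cP>\theta)\le e^{-\theta}$ for every real $\theta$.

An estimator computes maps $\widehat\pi_a:[n]\to[n]$, which need not be bijections, from $Y$ and an independent seed. Let $M_a$ count the $i$ with $\widehat\pi_a(i)\ne\pi_a(i)$. The estimator is \emph{simultaneously almost exact} if $\max_{a\ge2}M_a/n\to0$ in probability. For views $a\ne b$, the overlap $\ov(f)$ of a map $f:[n]\to[n]$ is the fraction of points at which it agrees with $\sigma_{ab}=\pi_b\circ\pi_a^{-1}$.

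\section{Almost exact recovery}\label{sec:almost}

\begin{theorem}[Sharp threshold]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\liminf_nJ/\log n>1+\gamma$ for a constant $\gamma>0$, the partition-test decoder with parameter $\gamma$ is simultaneously almost exact.
\item Let $\cP$ have blocks $B_1\ni1,B_2,\dots,B_m$ with $m\ge2$, and pick $r_j\in B_j$. For all $n\ge2$, every estimator satisfies
\begin{equation}\label{eq:converse}
\frac1{(m-1)n}\sum_{j=2}^m\E M_{r_j}\ \ge\ 1-\frac{D_\cP}{(m-1)\log n}-\frac1{\log n}.
\end{equation}
Hence no estimator is simultaneously almost exact when $\limsup_nJ/\log n<1$.
\end{enumerate}
\end{theorem}

In \citet[Theorem~1]{wanghu2026} the last term of~\eqref{eq:converse} is $2/\log n$.

\paragraph{Partition tests.} A \emph{candidate} through the anchor row $i$ is a list $t=(j_1,\dots,j_K)$ with $j_1=i$, and its features are $x(t)=(Y^1_{j_1},\dots,Y^K_{j_K})$. An alignment $\tau$ selects the candidates $t_i(\tau)=(\tau_1(i),\dots,\tau_K(i))$. The true candidate is $t_i=t_i(\Pi)$, so $x(t_i)=X_i$. The \emph{identity partition} of $t$ under $\tau$ puts $a$ and $b$ in one block when $\tau_a^{-1}(j_a)=\tau_b^{-1}(j_b)$, that is, when $\tau$ assigns the two rows to one object.

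The decoder of Wang and Hu accepts $t$ when
\[
L_\cP(x(t))>(1+\gamma)(|\cP|-1)\log n\qquad\text{for all $\cP$ with $|\cP|\ge2$.}
\]
Every anchor row that has an accepted candidate proposes one. In each view, a proposed row is given to one of its proposers, and the assignment is then extended to a permutation in any way.

\paragraph{Converse.} Let $F$ be the number of correct guesses in the views $r_2,\dots,r_m$. If the blocks of $\cP$ were independent, the estimator would be guessing $m-1$ uniform permutations blindly, and $n^F$ would have mean at most $e^{(m-1)n}$. The true model is at divergence $nD_\cP$ from that one. Jensen's inequality therefore gives $(\log n)\,\E F\le nD_\cP+(m-1)n$, which is~\eqref{eq:converse}.

\paragraph{Below the threshold.} When $J<\log n$, a subset of the views may still share enough information to be matched.

\begin{theorem}[Pairwise matchability]\label{thm:pairwise}
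Fix views $a\ne b$ and put $J^*_{ab}=\max_{B\supseteq\{a,b\}}J_B$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\liminf_nJ^*_{ab}/\log n>1$, partition tests on a maximizing set $B$ yield a permutation whose overlap tends to one in probability.
\item If $\limsup_nJ^*_{ab}/\log n<1$, then $\sup_f\E\,\ov(f)\to0$, where $f$ ranges over randomized estimators with access to all $K$ views.
\end{enumerate}
Moreover, $J^*_{ab}=J$ whenever $J$ is finite and a partition attaining it separates $a$ from $b$. So if this holds for all large $n$ and $\limsup_nJ/\log n<1$, the conclusion of~\textup{(b)} applies.
\end{theorem}

\paragraph{Proof idea for the converse.} Draw $\Pi'$ from the posterior, and let $\cC_i$ be the identity partition of the true candidate $t_i$ under $\Pi'$. Write $\phi(\cP)=(|\cP|-1)\log n-D_\cP$, ignoring a cap on large divergences. The first moment used for the decoder says that at most about $e^{\phi(\cP)}$ typical candidates through $i$ have identity partition $\cP$ under $\Pi'$. A statistician can thus spread unit mass over these candidates so that the true one receives about $e^{-\phi(\cC_i)}$. The change of measure says that, on a logarithmic average, the true candidate cannot receive much more than $e^{-\max\phi}$. Hence $\cC_i$ nearly maximizes $\phi$.

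A block $B$ with $J_B<\log n$ can be split so as to increase $\phi$. Under the hypothesis of~(b), $\cC_i$ therefore separates $a$ from $b$ for most $i$. The posterior sample then has vanishing overlap, and so does every estimator (Appendix~\ref{app:pairwise}).

\paragraph{Other laws.} As in the original paper, Gaussianity serves only to show that $L_\cP$ rarely falls far below its mean, which is~\eqref{eq:true} below. Both theorems hold for every known law with that property, and~\eqref{eq:converse} holds without it.

\section{Exact recovery with weak correlations}\label{sec:exact}

Let $R$ be the covariance after whitening each view, with blocks $R_{ab}=\Sigma_{aa}^{-1/2}\Sigma_{ab}\Sigma_{bb}^{-1/2}$. Let $I_*$ be the minimum of $I(X^S;X^{S^c})$ over nonempty proper subsets $S$ of $[K]$.

\begin{theorem}[Exact recovery]\label{thm:exact}
Suppose that $h=\|R-I\|_{\mathrm{op}}\to0$ and that $I_*\ge(2+\epsilon)\log n$ for a fixed $\epsilon>0$ and all large $n$. Then maximum likelihood returns $\Pi$ with probability tending to one.
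\end{theorem}

This is Theorem~3(a) of \citet{wanghu2026}. Their part~(b) shows that the constant $2$ is optimal, and we do not reprove it.

\paragraph{Proof idea: achievability.} Consider the wrong alignments that cut $s$ given objects, in a given way, into $s+k$ pieces. There are at most $s^k$ of them, and about $(n/s)^s$ choices of the objects and the cuts. Raising the union bound over the alignments to the power $s/k$ turns $s^k$ into $s^s$, which cancels the factor $s^{-s}$ in the second count. What is left is about $(ne^{-I_*/2})^s$ for all $s$ and $k$ (Appendix~\ref{app:exact}).

\section{Discussion}\label{sec:discussion}

\paragraph{Thresholds.} The function $\phi$ explains the form of $J$. Each extra block gains $\log n$ in the number of ways to assemble a tuple, and the partition loses $D_\cP$ in log-likelihood. The one-block partition is the unique maximizer precisely when $J>\log n$. Proposition~\ref{prop:posterior} thus contains both sides of the transition: above it a posterior sample leaves almost every object whole, and below it almost none.

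\paragraph{Limits.} We control $\phi$ only to within $o(\log n)$, so the argument as given does not describe the critical window. Nor do we treat exact recovery beyond weak correlations, where the Gaussian moment bound of Appendix~\ref{app:exact} loses its sharp constant.

\section*{Use of AI assistants}
The proofs and the text were produced by an AI assistant (Claude, Anthropic). No step relies on a computer calculation.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The variance of the log-likelihood ratio}

\begin{lemma}\label{lem:var}
If $\cP$ has $m$ blocks and $D_\cP<\infty$, then $\Var_PL_\cP\le m(m-1)D_\cP$.
\end{lemma}

\begin{proof}
Whiten each block on its support, so that $Q_\cP=N(0,I)$ and $P=N(0,C)$ with $C\succ0$ and $C_{BB}=I$. At $x=C^{1/2}z$, with $z$ standard normal, $L_\cP$ equals a constant plus $\frac12z^\top(C-I)z$. Its variance is $\frac12\|C-I\|_F^2$, the sum of $\|C_{BB'}\|_F^2$ over the $\binom m2$ pairs of blocks. If $s_j$ are the singular values of $C_{BB'}$, then
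\[
\|C_{BB'}\|_F^2=\sum_js_j^2\le-\sum_j\log(1-s_j^2)=2I(X^B;X^{B'})\le2D_\cP,
\]
because dropping the other blocks cannot increase a divergence.
\end{proof}

\subsection{Achievability}

Fix $\eta>0$. If $\theta=O(\log n)$ and $\theta\le D_\cP-\eta\log n$, then
\begin{equation}\label{eq:true}
P(L_\cP\le\theta)\to0.
\end{equation}
Indeed, this probability is zero if $D_\cP=\infty$, and is otherwise at most $K^2D_\cP/(D_\cP-\theta)^2=O(1/\log n)$ by Chebyshev's inequality. Given $\Pi$, at most $n^{|\cP|-1}$ candidates through $i$ have identity partition $\cP$, and each has features of law $Q_\cP$. So for every $\theta$,
\begin{equation}\label{eq:false}
\E\,\#\{t\text{ through }i\text{ with identity partition $\cP$ under $\Pi$}:L_\cP(x(t))>\theta\}\le n^{|\cP|-1}e^{-\theta}.
\end{equation}

Call an anchor row good if it accepts its true candidate and no other. By~\eqref{eq:true} and~\eqref{eq:false} at $\theta=(1+\gamma)(|\cP|-1)\log n$, a row is bad with probability at most $o(1)+\beta_Kn^{-\gamma}$. In a given view, a good row errs only if a bad row takes its proposal, and each bad row takes at most one. Thus $\max_aM_a$ is at most twice the number of bad rows, and has mean $o(n)$. This proves~(a).

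\subsection{Converse}

\begin{lemma}[Change of measure]\label{lem:change}
Let $\cP$ have blocks $B_1\ni1,B_2,\dots,B_m$, with $m\ge1$ and $D_\cP<\infty$. Pick $r_j\in B_j$ and put $U=(\pi_{r_2},\dots,\pi_{r_m})$. Let $W:\Sym_n^{m-1}\to(0,\infty)$ be chosen from $Y$ and an independent seed, and suppose that its average over $\Sym_n^{m-1}$ is always at most $c$. Then
\[
\E\log W(U)\le nD_\cP+\log c.
\]
\end{lemma}

\begin{proof}
Let $\E_0$ refer to the model with $Q_\cP$ in place of $P$. For $j\ge2$ and $\nu\in\Sym_n$, replace $X^a_i$ by $X^a_{\nu(i)}$ and $\pi_a$ by $\pi_a\circ\nu$ for all $a\in B_j$. This preserves that model and leaves $Y$ unchanged. So in that model $U$ is uniform given $Y$, and $\E_0W(U)\le c$. The log-likelihood ratio of the two models is $\Lambda=\sum_iL_\cP(X_i)$, and Jensen's inequality gives
\[
\E\log W(U)-nD_\cP=\E\log\big(W(U)e^{-\Lambda}\big)\le\log\E\big[W(U)e^{-\Lambda}\big]\le\log\E_0W(U).\qedhere
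\]
\end{proof}

For~(b) we may assume $D_\cP<\infty$. Take $W(u)=n^{F(u)}$, where $F(u)$ counts the pairs $(i,j)$ with $u_j(i)=\widehat\pi_{r_j}(i)$, $2\le j\le m$. A uniform permutation $\nu$ agrees with a fixed map $f$ at $k$ given points with probability at most $(n-k)!/n!$. Expanding the product therefore gives
\[
\E_\nu\prod_{i=1}^n\big(1+(n-1)\mathbf 1\{\nu(i)=f(i)\}\big)\le\sum_k\frac{(n-1)^k}{k!}\le e^n.
\]
So Lemma~\ref{lem:change} applies with $c=e^{(m-1)n}$, and $(\log n)\,\E F(U)\le nD_\cP+(m-1)n$. Since $F(U)=(m-1)n-\sum_{j\ge2}M_{r_j}$, this is~\eqref{eq:converse}. If $\limsup_nJ/\log n<1$, a partition attaining $J$ keeps the right side of~\eqref{eq:converse} above a positive constant, whereas almost exact recovery would send the left side to zero.\qed

\section{Proof of Theorem~\ref{thm:pairwise}}\label{app:pairwise}

\subsection{How a posterior sample cuts an object}

Put
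\[
\phi(\cP)=(|\cP|-1)\log n-\min\{D_\cP,K\log n\},\qquad\phi^*=\max_\cP\phi(\cP).
\]
The one-block partition shows that $\phi^*\ge0$. Using an independent seed, draw $\Pi'$ from the conditional law of $\Pi$ given $Y$. Then $(Y,\Pi')$ has the law of $(Y,\Pi)$. Let $\cC_i$ be the identity partition of $t_i$ under $\Pi'$.

\begin{proposition}\label{prop:posterior}
$\displaystyle\frac1n\sum_{i=1}^n\E\big[\phi^*-\phi(\cC_i)\big]=o(\log n)$.
\end{proposition}

\begin{proof}
Fix $\eta>0$. Call a candidate $t$ typical if $L_\cP(x(t))>\min\{D_\cP,K\log n\}-\eta\log n$ for all $\cP$. Give a typical candidate the weight $w(t)=e^{-\phi(\cP)}$, where $\cP$ is its identity partition under $\Pi'$, and give every other candidate the weight $n^{-K}$. Let $Z_i$ be the total weight of the candidates through $i$.

The bound~\eqref{eq:false} holds with $\Pi'$ in place of $\Pi$. So the typical candidates with a given partition contribute at most $n^\eta$ to $\E Z_i$, and $\E Z_i\le\beta_Kn^\eta+1$. By~\eqref{eq:true}, $t_i$ is typical with probability $1-o(1)$. As $|\phi|\le K\log n$, Jensen's inequality gives
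\begin{equation}\label{eq:lower}
\E\log\frac{w(t_i)}{Z_i}\ge-\E\phi(\cC_i)-(\eta+o(1))\log n.
\end{equation}

Now let $\cP$ attain $\phi^*$, with $m$ blocks and representatives $r_j$. Since $\phi^*\ge0$, the cap is inactive and $\phi^*=(m-1)\log n-D_\cP$. Summing over alignments $\tau$, define
\[
W(u)=\sum_{\tau:\ (\tau_{r_2},\dots,\tau_{r_m})=u}\ \prod_{i=1}^n\frac{w(t_i(\tau))}{Z_i}.
\]
The products sum to one over all ways to choose one candidate through each anchor row, so $\sum_uW(u)\le1$. Apply Lemma~\ref{lem:change} with $c=(n!)^{-(m-1)}\le(e/n)^{(m-1)n}$, keeping only the term $\tau=\Pi$ of $W(U)$:
\begin{equation}\label{eq:upper}
\frac1n\sum_i\E\log\frac{w(t_i)}{Z_i}\le D_\cP-(m-1)(\log n-1)\le K-\phi^*.
\end{equation}
Comparing~\eqref{eq:lower} with~\eqref{eq:upper} proves the claim, since $\eta$ was arbitrary.
\end{proof}

\subsection{Pairs of views}

We use the chain rule for divergence: if $\cP'$ arises from $\cP$ by splitting a block $B$ along a partition $\cR$, then
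\begin{equation}\label{eq:chain}
D_{\cP'}=D_\cP+D\Big(P_B\,\Big\|\,\bigotimes_{A\in\cR}P_A\Big).
\end{equation}

\emph{Part (a).} Apply Theorem~\ref{thm:main}(a) to the views in $B$, and compose the estimates that link their anchor to $a$ and to $b$. The errors at most add. There are finitely many sets $B$, so the maximizer may depend on $n$.

\emph{Part (b).} Let $J^*_{ab}\le(1-\delta)\log n$ for large $n$, with $\delta\in(0,1)$ fixed. We claim that $\phi(\cP)\le\phi^*-\delta\log n$ whenever a block $B$ of $\cP$ contains both $a$ and $b$. If $D_\cP\ge K\log n$, then $\phi(\cP)\le-\log n$, which suffices. Otherwise split $B$ along a partition $\cR$ attaining $J_B$. By~\eqref{eq:chain}, this raises $\phi$ by at least $(|\cR|-1)(\log n-J_B)\ge\delta\log n$.

The overlap of $\sigma'=\pi'_b\circ(\pi'_a)^{-1}$ is the fraction of $i$ for which $a$ and $b$ share a block of $\cC_i$. The claim and Proposition~\ref{prop:posterior} therefore give $\E\,\ov(\sigma')\to0$. Put $p_{jk}=\Prob(\sigma_{ab}(j)=k\mid Y)$. By the Cauchy--Schwarz inequality, every estimator $f$ satisfies
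\[
\E\,\ov(f)\le\frac1n\sum_j\E\max_kp_{jk}\le\Big(\frac1n\sum_{j,k}\E p_{jk}^2\Big)^{1/2}=\big(\E\,\ov(\sigma')\big)^{1/2}.
\]

\emph{The last assertion.} This property of shared information is due to \citet{chan2015}, and the following argument is the one given by Wang and Hu. Let $\cP$ attain $J$, have $m$ blocks and separate $a$ from $b$. A set $B\supseteq\{a,b\}$ meets some number $v\ge2$ of these blocks. Merging them gives a partition with divergence at least $(m-v)J$. By~\eqref{eq:chain}, the joint law of the $v$ blocks is at divergence at most $(v-1)J$ from their product. Restricting each of them to $B$ gives $J_B\le J$, and $B=[K]$ gives equality.\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Under the uniform prior, maximum likelihood has the largest probability of returning $\Pi$. It is therefore enough to whiten the views and show that, with probability tending to one, $\Pi$ is the unique maximizer of the score
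\[
\sum_i\sum_{a<b}\big(Y^a_{\tau_a(i)}\big)^\top R_{ab}\,Y^b_{\tau_b(i)}.
\]
Relabel the rows so that every $\pi_a$ is the identity. Each $o(1)$ below is $O_K(h)$, uniformly over alignments.

\paragraph{Patterns.} The \emph{pattern} of $\tau$ is the list $(\cP_i)_{i\in[n]}$ of identity partitions of the true candidates under $\tau$. Fix the pattern of a wrong alignment. Let $s\ge1$ count the objects with $|\cP_i|\ge2$, and put $k=\sum_i(|\cP_i|-1)\ge s$. An alignment with this pattern fixes the other objects in every view. It is determined by sending each of the $k$ blocks that miss the anchor view to one of $s$ anchor rows. So at most $s^k$ alignments have this pattern, and at most $\binom ns\beta_K^s\le(e\beta_Kn/s)^s$ patterns have a given $s$.

The score of $\tau$ minus that of the truth is $F_\tau-T$. Here $T$ sums $(X_i^a)^\top R_{ab}X_i^b$ over all $i$ and all $a<b$ separated by $\cP_i$, and $F_\tau$ sums the terms of $\tau$ that join two different objects. For each pair of views the two sums have equally many terms. We have $\E F_\tau=0$ and
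\[
A:=\E T=\sum_i\ \sum_{a<b\text{ separated by }\cP_i}\|R_{ab}\|_F^2.
\]

The canonical correlations across a cut $S$ are the singular values of $R_{SS}^{-1/2}R_{SS^c}R_{S^cS^c}^{-1/2}$. They are at most $h/(1-h)$, and their squares sum to at most $(1-h)^{-2}\|R_{SS^c}\|_F^2$. Hence $2I(X^S;X^{S^c})\le(1+o(1))\|R_{SS^c}\|_F^2$. Summing this over the $s+k$ blocks $S$ of the cut objects counts each separated pair twice, so
\begin{equation}\label{eq:cut}
A\ge(1-o(1))(s+k)I_*.
\end{equation}

\paragraph{Joint moment bound.} For $x,y\in[0,1]$ write $xF_\tau-yT=X^\top HX$, with $X$ the stacked features and $H$ symmetric. Different terms occupy different blocks of $H$, so $\|H\|_F^2=(x^2+y^2)A/2$. A block row of $H$ has fewer than $2K$ nonzero blocks, each of operator norm at most $h/2$, so $\|H\|_{\mathrm{op}}\le Kh$. The covariance $\Gamma$ of $X$ has norm at most $1+h$. Thus the eigenvalues $\lambda_j$ of $\Gamma^{1/2}H\Gamma^{1/2}$ are $o(1)$, sum to $-yA$, and satisfy $\sum_j\lambda_j^2\le(1+h)^2\|H\|_F^2$. It follows that
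\begin{equation}\label{eq:mgf}
\log\E e^{xF_\tau-yT}=-\tfrac12\sum_j\log(1-2\lambda_j)\le-yA+(1+o(1))(x^2+y^2)A/2.
\end{equation}

\paragraph{One union bound.} Take $x=k/(s+k)$, $y=s/(s+k)$ and $\rho=y/x=s/k\le1$. If some $\tau$ with the given pattern has $F_\tau\ge T$, then, summing over the alignments with that pattern,
\[
1\le e^{-yT}\Big(\sum_\tau e^{xF_\tau}\Big)^\rho=\Big(\sum_\tau e^{xF_\tau-yT}\Big)^{\rho}\big(e^{-yT}\big)^{1-\rho}.
\]
Bound the mean of the right side by H\"older's inequality and~\eqref{eq:mgf}. Since $\rho x^2+y^2=y$, the event has probability at most
\[
s^{k\rho}\exp\big(-yA+(1+o(1))\,yA/2\big)\le s^se^{-(1-o(1))sI_*/2}\le s^sn^{-(1+\epsilon/4)s}
\]
for large $n$, by~\eqref{eq:cut}. Summing over patterns, a wrong alignment ties or beats the truth with probability at most $\sum_{s\ge1}(e\beta_Kn^{-\epsilon/4})^s\to0$.\qed

\end{document}
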